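\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{\bf Remark}
\newenvironment{pf}{\noindent{\em Proof:\/} }{\hfill$\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PO}{\mathbb{P}_{\Omega}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Local Projections Create a Barrier to Linear Speedup under Heavy-Tailed Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether adding agents reduces the error of the distributed projected stochastic gradient method, with or without clipping, when the gradient noise has tail index $1<\delta<2$. Let $p=1-1/\delta$. A server that pools the gradients of $N$ agents has an error of order $(Nk)^{-p}$ after $k$ steps on strongly convex problems. We give one scalar quadratic problem on which the error of the distributed method is at least of order $k^{-p}$, for every $N$, every graph, all step-sizes up to the inverse smoothness constant and all clipping thresholds. We then identify the cause for general problems. The local projections turn the tail of the noise into an interior-point barrier of degree $2-\delta$, and the rescaled states concentrate around the minimizer of an explicit barrier problem. If the noise has power-law tails in all directions, linear speedup holds if and only if the optimal solution satisfies strict complementarity. If the agents average with a matrix $B$ before they project, the speedup is an explicit number $N_B\in[1,N]$ that depends on the degrees and not on the spectral gap. Hence the graph affects the leading term of the error at all large times. Replacing the projection of the state by a penalty restores linear speedup on every graph.
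\end{abstract}

\section{Introduction}

In distributed stochastic optimization, $N$ agents minimize a common cost by sampling their own gradients and exchanging states with their neighbors. One main reason to cooperate is statistical. The network draws $N$ samples per step, so it should need $N$ times fewer steps than one agent. This property is called linear speedup. For unconstrained problems with finite noise variance it is well understood: after a transient, the distributed stochastic gradient method matches the centralized one, and the graph enters only the higher-order terms \cite{bianchi,pu}.

When the variance is infinite, the attainable rates are slower. The authors of \cite{zhang} obtained optimal rates by gradient clipping, and \cite{fatkhullin} showed that the unclipped projected method also converges. In \cite{blanchet}, a stable limit law was derived for one unconstrained agent. Linear speedup has been extended to heavy-tailed noises as well. It was proved in \cite{gorbunov} for composite problems with a server, in \cite{wang} for normalized gradient tracking, and recently in \cite{armacki} for the plain clipped distributed method. The last two works treat unconstrained problems.

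For constrained problems without a server, the standard method is that of \cite{ram}. Each agent averages, takes a gradient step and projects. Sun, Zhang, Chen and Yu \cite{sun} added clipping to this method and proved almost sure convergence under heavy-tailed noises. Their error bound grows with $N$. In view of \cite{armacki}, one would expect a finer analysis, or a better choice of parameters, to make it decrease with $N$.

In this work, we show that this expectation is false and determine what happens instead. The contributions are the following.

1) We prove that the worst-case error of the method in \cite{ram,sun} has the same order as that of a single agent. For a family of methods that also contains the average-then-project and the centralized methods, we give upper and lower bounds of the same order $(N_Bk)^{-p}$. The lower bound uses one fixed problem and holds at every step.

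2) Compared with \cite{bianchi,pu,armacki}, where the network affects only higher-order terms, we find a deterministic, network-dependent offset in the leading term. We compute it exactly for a broad class of convex sets and characterize when it vanishes. It lives at the same scale as the stable limit of \cite{blanchet}, but it does not average out over the agents. We also give a modified updating law that has no such offset.

3) The closest earlier idea is the ``curse of primal averaging'' in \cite{yuan}, the observation that an average of locally projected points leaves the boundary. It is used there to motivate a federated dual averaging method. Likewise, \cite{duchiruan} showed that projected stochastic gradient iterates need not stay on the active constraints. Compared with these works, we show that under heavy tails the displacement can be as large as the whole error of one agent, even with exact averaging at every step. To our knowledge, the lower bound, the barrier and the criterion for speedup are new.

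\textbf{Notations}: $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and inner product, and $t_+=\max\{t,0\}$. For a closed convex set $S$, $\mathbb{P}_S$ is the projection onto $S$, $Q_S(x)=x-\mathbb{P}_S[x]$, and $d_S(x)=\|Q_S(x)\|$. We use the standard facts that $\mathbb{P}_S$ and $Q_S$ are non-expansive and that $Q_S$ is the gradient of the convex function $\frac12d_S^2$. The map $\clip_\tau$ is the projection onto the ball of radius $\tau$ about $0$, and $\clip_\infty$ is the identity. The letter $C$ denotes positive constants that depend \emph{only on $\delta$}. The letter $M$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on everything except $k$.

\section{Problem Formulation}

A network of $N\ge1$ agents solves
\begin{equation}
\min_{\theta\in\Omega}\ f(\theta)=\frac1N\sum_{i=1}^Nf_i(\theta), \label{prob}
\end{equation}
where $\Omega\subset\R^n$ and $f_i$ is known only to agent $i$. Communication is described by two $N\times N$ matrices. The matrix $A$ is applied before the gradient step, and $B$ is applied between the gradient step and the projection. Either may be the identity.

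\begin{assumption}\label{as:net}
$A$ and $B$ are nonnegative and doubly stochastic, and $(BA)^t\to\frac1N\mathbf 1\mathbf 1^\top$ as $t\to\infty$.
\end{assumption}

\begin{assumption}\label{as:f}
$\Omega$ is nonempty, compact and convex. On $\Omega$, each $\nabla f_i$ is $L$-Lipschitz with $\|\nabla f_i\|\le C_0$, and $f$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}

Let $\theta^*$ be the solution of \eqref{prob}. The tangent cone $\T$ is the closure of $\bigcup_{r>0}(\Omega-\theta^*)/r$. The normal cone $\T^\circ$ is its polar, and the critical cone is
\[
\K=\{u\in\T:\ip{\nabla f(\theta^*)}{u}=0\}.
\]
Optimality means that $-\nabla f(\theta^*)\in\T^\circ$. \emph{Strict complementarity} means that $-\nabla f(\theta^*)$ lies in the relative interior of $\T^\circ$.

\begin{remark}
Strict complementarity holds at interior solutions. It fails whenever $\theta^*$ is a boundary point of a set with nonempty interior and $\nabla f(\theta^*)=0$. This is the situation in correctly specified estimation of a nonnegative vector with some zero entries, or of a positive semidefinite matrix of low rank.
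\end{remark}

\section{Main Results}

We first describe the family of algorithms. Next, we locate the states to leading order. Last, we show that the resulting rate cannot be improved by tuning, and we give a remedy.

\subsection{Algorithm Design}

From deterministic points $x_{i,0}\in\Omega$, the agents iterate
\begin{equation}
v_{i,k}=\sum_{j=1}^NA_{ij}x_{j,k},\qquad
x_{i,k+1}=\PO\Big[\sum_{j=1}^NB_{ij}\big(v_{j,k}-\alpha_k\hat g_{j,k}(v_{j,k})\big)\Big], \label{alg}
\end{equation}
where $\hat g_{j,k}(v)=\clip_{\tau_k}(\nabla f_j(v)+\xi_{j,k})$, and $\alpha_k>0$ and $\tau_k\in(0,\infty]$ are deterministic. The use of two matrices follows \cite{chen}. For $B=I$, \eqref{alg} is the algorithm of \cite{sun}, and it is that of \cite{ram} if also $\tau_k=\infty$. For $A=I$, it is the average-then-project method. For $B=\frac1N\mathbf1\mathbf1^\top$, it is the centralized method. We write $y_k=\frac1N\sum_ix_{i,k}$, and $\F_k$ for the $\sigma$-algebra generated by the noises before step $k$.

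\begin{assumption}\label{as:noise}
The $\xi_{i,k}$ are independent copies of a vector $\xi$ with $\E[\xi]=0$. There are $1<\delta<2$ and $\nu>0$ such that $\Pr(\|\xi\|>t)\le(\nu/t)^\delta$ for all $t>0$.
\end{assumption}

The tail bound follows from the moment condition $\E[\|\xi\|^\delta]\le\nu^\delta$ of \cite{sun}. It also admits Pareto and stable noises of index exactly $\delta$. Define
\begin{equation}
p=1-\frac1\delta,\qquad \kappa_i=\sum_{j=1}^NB_{ij}^\delta,\qquad \kappa=\frac1N\sum_{i=1}^N\kappa_i,\qquad N_B=\kappa^{-1/(\delta-1)}. \label{NB}
\end{equation}
Then $1\le N_B\le N$. If each row of $B$ has $m$ entries equal to $1/m$, then $N_B=m$. In particular, $N_B=1$ for the algorithm of \cite{sun}.

\subsection{Convergence Analysis}

In this subsection, the step-sizes are
\begin{equation}
\alpha_k=c(k+k_0)^{-a},\qquad c>0,\quad k_0\ge1,\quad 0<a\le1,\quad\text{with $c\mu\ge4$ if $a=1$.} \label{step}
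\end{equation}
We compare the states with the deterministic sequence in $\Omega$ given by $z_0=y_0$ and
\begin{equation}
z_{k+1}=\frac1N\sum_{i=1}^N\E\,\PO\Big[z_k-\alpha_k\sum_{j=1}^NB_{ij}\hat g_{j,k}(z_k)\Big]. \label{z}
\end{equation}

\begin{theorem}\label{th:track}
Let Assumptions \ref{as:net}--\ref{as:noise} and \eqref{step} hold.

(a) If $\tau_k\to\infty$, then for every $i$,
\[
\limsup_{k\to\infty}\alpha_k^{-p}\,\E\|x_{i,k}-z_k\|\le C\nu\mu^{-1/\delta}N^{-p}.
\]

(b) If $\tau_k\alpha_k^{1/\delta}\to\infty$, then
\[
\limsup_{k\to\infty}\alpha_k^{-p}\,\|z_k-\theta^*\|\le C\nu\mu^{-1/\delta}N_B^{-p},
\]
and the same bound holds with $\E\|x_{i,k}-\theta^*\|$ in place of $\|z_k-\theta^*\|$.
\end{theorem}
\begin{pf}
See Appendix \ref{ap:track}.
\end{pf}

Thus the fluctuations about $z_k$ always enjoy the full factor $N^{-p}$, and the question is where $z_k$ lies. To answer it exactly, we need the tail of the noise and the geometry at $\theta^*$ to have limits.

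\begin{assumption}\label{as:rv}
There is a measure $\Lambda$ on $\R^n\setminus\{0\}$ such that $t^\delta\E[\varphi(\xi/t)]\to\int\varphi\,d\Lambda$ as $t\to\infty$, for every continuous $\varphi$ with compact support in $\R^n\setminus\{0\}$.
\end{assumption}

For $r>0$, let $q_r(u)=\ip{\nabla f(\theta^*)}{u}/r$ if $\theta^*+ru\in\Omega$, and $q_r(u)=\infty$ otherwise.

\begin{assumption}\label{as:geo}
$f$ has a Hessian $H\succeq\mu I$ at $\theta^*$. As $r\downarrow0$, $q_r$ epi-converges to a function $q$ that is finite exactly on $\K$. That is, for all $u$ and all $r_k\downarrow0$, we have $\liminf_kq_{r_k}(u_k)\ge q(u)$ for every sequence $u_k\to u$, and $q_{r_k}(u_k)\to q(u)$ for some sequence $u_k\to u$.
\end{assumption}

\begin{remark}
The condition on $q_r$ is twice epi-differentiability of the constraint \cite[Ch.~13]{rw}, together with a condition on the domain. It holds for every polyhedron, and for every convex set if $\nabla f(\theta^*)=0$. In both cases $q=0$ on $\K$. For the unit ball with $\|\theta^*\|=1$, it holds with $q(u)=\frac12\|\nabla f(\theta^*)\|\|u\|^2$ on $\K$. See \cite{mms} for more general sets.
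\end{remark}

Define the \emph{barrier}
\begin{equation}
\Phi(u)=\frac12\int\big[d_\T^2(u-\zeta)-d_\T^2(-\zeta)\big]\Lambda(d\zeta),\qquad u\in\T. \label{Phi}
\end{equation}
We show in Appendix \ref{ap:bar} that $\Phi$ is finite, continuous, convex, nonpositive and positively homogeneous of degree $2-\delta\in(0,1)$. Along any ray on which it is not zero, it therefore has slope $-\infty$ at the origin. Let $\chi=p/c$ if $a=1$ and $\chi=0$ otherwise. (The same shift appears in \cite{blanchet}.) Set
\begin{equation}
u^*=\mathop{\rm argmin}_{u\in\K}\Big\{\tfrac12u^\top(H-\chi I)u+q(u)+\Phi(u)\Big\}. \label{ustar}
\end{equation}
The vector $u^*$ does not depend on $N$, on $A$ and $B$, or on how $f$ is split among the agents.

\begin{theorem}\label{th:bar}
Let Assumptions \ref{as:net}--\ref{as:geo} and \eqref{step} hold, and let $\tau_k\alpha_k^{1/\delta}\to\infty$. Then $\alpha_k^{-p}(z_k-\theta^*)\to N_B^{-p}u^*$. Consequently, for every $i$,
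\begin{equation}
\limsup_{k\to\infty}\E\Big\|\frac{x_{i,k}-\theta^*}{\alpha_k^{p}}-\frac{u^*}{N_B^{p}}\Big\|\le\frac{C\nu\mu^{-1/\delta}}{N^{p}}. \label{main}
\end{equation}
\end{theorem}
\begin{pf}
See Appendix \ref{ap:bar}.
\end{pf}

\begin{proposition}\label{pr:sc}
Under the assumptions of Theorem \ref{th:bar}, $u^*=0$ if and only if $\Phi$ vanishes on $\K$. Strict complementarity implies $u^*=0$. If $\Lambda$ has full support, the converse also holds.
\end{proposition}
\begin{pf}
See Appendix \ref{ap:sc}.
\end{pf}

\begin{remark}
Fix $f$, $\Omega$, the step-sizes and a noise whose $\Lambda$ has full support. Take $B=I$ and let $N$ grow along any sequence of graphs. Under strict complementarity, $\limsup_k\alpha_k^{-p}\E\|x_{i,k}-\theta^*\|$ is at most a constant times $N^{-p}$. For $a=1$ this is an error of order $(Nk)^{-p}$, which is linear speedup. Without strict complementarity, the same quantity tends to $\|u^*\|>0$ as $N\to\infty$. No intermediate behavior occurs.
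\end{remark}

\begin{remark}
The scale $\alpha^p$ has a simple informal explanation. At distance $r$ from the boundary, a step is cut by the projection with probability about $(\alpha/r)^\delta$, and about $r$ of it is lost. This produces an inward drift $\alpha^\delta r^{1-\delta}$. The drift is the same for all agents, so averaging does not reduce it. It balances the restoring drift $\alpha r$ at $r=\alpha^p$.
\end{remark}

\subsection{Convergence Rate}

With $a=1$, Theorem \ref{th:track}(b) gives an error of order $(N_Bk)^{-p}$. It uses larger thresholds than \cite{sun}, so that the clipping bias is negligible. The next result shows that other choices, including the thresholds of \cite{sun}, cannot do better. It holds for every $\delta>1$, with $p$ and $N_B$ as in \eqref{NB}.

\begin{theorem}\label{th:low}
Let $\delta>1$, $\Omega=[0,1]$, $f_i(\theta)=\theta^2/2$ and $x_{i,0}=1$. Let the noises be independent copies of $\phi-1$, where $\phi$ is the Pareto variable of mean one with $\Pr(\phi>t)=(p/t)^\delta$ for $t\ge p$. There is $c_\delta>0$, depending only on $\delta$, with the following property. For every $N$, all doubly stochastic $A$ and $B$ with $\kappa_1=\dots=\kappa_N$, all deterministic sequences $\alpha_k\in(0,1]$ and $\tau_k\in(0,\infty]$, and all $k\ge0$,
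\begin{equation}
\frac1N\sum_{i=1}^N\E|x_{i,k}-\theta^*|=\E|y_k-\theta^*|\ge c_\delta\big[N_B(k+N_B^{\delta-1})\big]^{-p}. \label{low}
\end{equation}
The bound also holds for every deterministic convex combination of $y_0,\dots,y_k$.
\end{theorem}
\begin{pf}
See Appendix \ref{ap:low}.
\end{pf}

\begin{remark}
For $B=I$, the bound is $c_\delta(k+1)^{-p}$, even on the complete graph with identical objectives. For $\delta<2$, the problem satisfies Assumptions \ref{as:f} and \ref{as:noise} with $\mu=L=C_0=\nu=1$. Hence $\alpha_k=4/(k+4)$ and $\tau_k=\infty$ attain \eqref{low} up to a factor $C$ as $k\to\infty$, on every network satisfying Assumption \ref{as:net}. The case $\delta=2$ is, up to scaling, the noise simulated in \cite{sun}. For $\delta>2$ the variance is finite, and \eqref{low} with $B=I$ shows that an error of order $(Nk)^{-1/2}$ requires $k$ to be at least of order $N^{\delta/(\delta-2)}$ on every graph.
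\end{remark}

The loss arises because a large jump is cut before it has spread through the network. It can be avoided by letting the internal states leave $\Omega$, as dual averaging does \cite{daw,yuan}. We use a distance penalty, in the manner of \cite{cutkosky}. Let $n(v)=Q_\Omega(v)/d_\Omega(v)$ for $v\notin\Omega$ and $n(v)=0$ for $v\in\Omega$. With $v_{i,k}$ as in \eqref{alg}, set
\begin{equation}
\theta_{i,k}=\PO[v_{i,k}],\qquad
x_{i,k+1}=v_{i,k}-\alpha_k\big(\nabla f_i(\theta_{i,k})+\xi_{i,k}+C_0n(v_{i,k})+\mu Q_\Omega(v_{i,k})\big). \label{fix}
\end{equation}
Each step still uses one exchange, one projection and one gradient sample at a feasible point.

\begin{theorem}\label{th:fix}
Let Assumptions \ref{as:net}--\ref{as:noise} hold with $B=I$, and let \eqref{step} hold. Then \eqref{fix} satisfies, for every $i$,
\[
\limsup_{k\to\infty}\alpha_k^{-p}\,\E\|\theta_{i,k}-\theta^*\|\le C\nu\mu^{-1/\delta}N^{-p}.
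\]
\end{theorem}
\begin{pf}
See Appendix \ref{ap:fix}.
\end{pf}

\section{Examples}

We evaluate the two factors of the offset $N_B^{-p}u^*$ in closed form.

\subsection{Estimation of a Sparse Nonnegative Vector}

Let $\Omega=[0,1]^n$ and $f(\theta)=\frac12\|\theta-\theta^*\|^2$ with $\theta^*\in[0,1)^n$. Let $Z$ be the set of indices at which $\theta^*$ is zero. Under Assumptions \ref{as:noise} and \ref{as:rv}, put $\lambda_l=\Lambda(\{\zeta:\zeta_l>1\})$. Here $d_\T^2(u-\zeta)=\sum_{l\in Z}(\zeta_l-u_l)_+^2$, and $\int(\zeta_l-t)_+\,\Lambda(d\zeta)=\lambda_lt^{1-\delta}/(\delta-1)$ for $t>0$. Therefore
\[
\Phi(u)=-\sum_{l\in Z}\frac{\lambda_lu_l^{2-\delta}}{(\delta-1)(2-\delta)},\qquad
u_l^*=\Big(\frac{\lambda_l}{(\delta-1)(1-\chi)}\Big)^{1/\delta}\ \text{ for } l\in Z,
\]
and $u_l^*=0$ for $l\notin Z$. Up to an additive constant, $\Phi$ tends to the logarithmic barrier as $\delta\uparrow2$. For $\delta=3/2$, $\lambda_l=1$, $a<1$ and $B=I$, the agents of a large network agree on a value close to $(4\alpha_k)^{1/3}$ for each zero entry.

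\subsection{Dependence on the Graph}

Consider a connected regular graph in which each agent gives equal weight to itself and its neighbors. If these weights are used as $A$ and $B=I$, then $N_B=1$. If they are used as $B$, then $N_B$ is the degree plus one. This gives $3$ on a ring, $1+\log_2N$ on a hypercube and $N$ on the complete graph. A $3$-regular expander has a spectral gap bounded away from zero, yet $N_B=4$. If $u^*\ne0$ and $N$ is large, \eqref{main} shows that its asymptotic error exceeds that of the complete graph by a factor at least of order $N^p$.

\section{Conclusions}

Under heavy-tailed noises, the distributed projected method behaves as an interior-point method whose barrier is set by the tail of the noise. Without strict complementarity, only the averaging done before the projection reduces the resulting offset. Our analysis assumes smooth objectives, strong convexity and identically distributed additive noises. The upper bounds are asymptotic in $k$. We have not determined the transient times or the limit law of the fluctuations about the offset.

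\appendix

\subsection{Auxiliary Lemmas}\label{ap:lem}

Assumption \ref{as:noise} and \eqref{step} are in force in all subsections except Appendix \ref{ap:low}. Thus $p<1/2$, $\alpha_k=o(\alpha_k^{2p})$ and $\E\|\xi\|\le\nu/p$. For $s>0$, let $V_s(x)=(s^2+\|x\|^2)^{1/2}$. If $X\ge0$ and $\Pr(X>t)\le(\sigma/t)^\delta$ for all $t>0$, then
\begin{equation}
\E\min\{X^2,sX\}=\int_0^s2t\Pr(X>t)\,dt+s\int_s^\infty\Pr(X>t)\,dt\le C\sigma^\delta s^{2-\delta}. \label{weak}
\end{equation}

\begin{lemma}\label{le:mart}
Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$. Let $F\in\R^n$ be a function of them that is $\ell_j$-Lipschitz in $\xi_j$. Then
$\E V_s(F)\le V_s(\E F)+C\nu^\delta s^{1-\delta}\sum_j\ell_j^\delta$.
\end{lemma}
\begin{pf}
Since $\|\nabla V_s\|\le1$ and $\nabla^2V_s\preceq I/s$,
\[
V_s(x+\Delta)\le V_s(x)+\ip{\nabla V_s(x)}{\Delta}+\tfrac2s\min\{\|\Delta\|^2,s\|\Delta\|\}.
\]
Let $F_j=\E[F|\xi_1,\dots,\xi_j]$ and $\Delta_j=F_j-F_{j-1}$. By independence, $\|\Delta_j\|\le\ell_j(\|\xi_j\|+\nu/p)$, so $\Pr(\|\Delta_j\|>t)\le(C\ell_j\nu/t)^\delta$. Apply the inequality with $x=F_{j-1}$ and $\Delta=\Delta_j$. The linear term has mean zero. Now use \eqref{weak} and sum over $j$.
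\end{pf}

The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{le:chung}
Let $s_k>0$ be such that $s_k/\alpha_k$ increases to $\infty$. If $b_{k+1}\le(1-\mu\alpha_k/2)b_k+\mu\alpha_ks_k$ for large $k$, then $\limsup_kb_k/s_k\le4$.
\end{lemma}
\begin{pf}
For large $k$, \eqref{step} gives $s_{k+1}/s_k\ge\alpha_{k+1}/\alpha_k\ge1-\mu\alpha_k/4$. Hence $b_{k+1}-4s_{k+1}\le(1-\mu\alpha_k/2)(b_k-4s_k)$. So $(b_k-4s_k)_+/\alpha_k$ is eventually nonincreasing, and $b_k\le4s_k+O(\alpha_k)$.
\end{pf}

Let $D_k=\max_i\|x_{i,k}-y_k\|$. Note that $\frac1N\sum_iv_{i,k}=y_k$ and $\|v_{i,k}-y_k\|\le D_k$.

\begin{lemma}\label{le:cons}
Let $W=BA$. If $x_{i,k+1}=\sum_jW_{ij}x_{j,k}+\rho_{i,k}$ with $\E\|\rho_{i,k}\|=O(\alpha_k)$, then $\E D_k=O(\alpha_k)$.
\end{lemma}
\begin{pf}
By Assumption \ref{as:net}, $|[W^t]_{ij}-1/N|\le M\beta^t$ for some $\beta\in(0,1)$. Unrolling the recursion gives $\E D_k\le M\beta^k+M\sum_{l<k}\beta^{k-l}\alpha_l$. Finally, $\alpha_l\le(1+k-l)\alpha_k$.
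\end{pf}

\begin{lemma}\label{le:main}
Let $e_k$ be $\F_k$-measurable with $\sup_k\E\|e_k\|<\infty$. Suppose that, given $\F_k$, $e_{k+1}$ is a function of $\xi_{1,k},\dots,\xi_{N,k}$ that is $(\alpha_k/N)$-Lipschitz in each of them. Suppose also that, for large $k$,
\[
\E[e_{k+1}|\F_k]=e_k-\alpha_k(h_k+\tilde h_k),\quad
\ip{h_k}{e_k}\ge\tfrac\mu2\|e_k\|^2-\epsilon_k,\quad
\|h_k\|\le M(1+\|e_k\|),\quad\|\tilde h_k\|\le\epsilon_k,
\]
where $\E\epsilon_k=O(\alpha_k)$. Then $\limsup_k\alpha_k^{-p}\E\|e_k\|\le C\nu\mu^{-1/\delta}N^{-p}$.
\end{lemma}
\begin{pf}
Let $s_k=\nu\mu^{-1/\delta}(\alpha_k/N)^p$ and $U_k=V_{s_k}(e_k)$. Then $\nu^\delta s_k^{1-\delta}N(\alpha_k/N)^\delta=\mu\alpha_ks_k$. Since $s_{k+1}\le s_k$ and $V_s$ is $1$-Lipschitz, Lemma \ref{le:mart} gives
\[
\E[U_{k+1}|\F_k]\le V_{s_k}(e_k-\alpha_kh_k)+\alpha_k\epsilon_k+C\mu\alpha_ks_k.
\]
By concavity of the square root and $\|e_k\|^2/U_k\ge U_k-s_k$,
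\begin{align*}
V_{s_k}(e_k-\alpha_kh_k)&\le U_k-\frac{\alpha_k\ip{h_k}{e_k}}{U_k}+\frac{\alpha_k^2\|h_k\|^2}{2U_k}\\
&\le U_k-\frac{\mu\alpha_k}2(U_k-s_k)+\frac{\alpha_k\epsilon_k}{s_k}+M^2\alpha_k^2\Big(\frac1{s_k}+\|e_k\|\Big).
\end{align*}
Thus $\E U_{k+1}\le(1-\mu\alpha_k/2)\E U_k+C\mu\alpha_ks_k+O(\alpha_k^2/s_k)$. The last term is $o(\alpha_ks_k)$, so it is at most $\mu\alpha_ks_k$ for large $k$. Lemma \ref{le:chung} and $\|e_k\|\le U_k$ finish the proof.
\end{pf}

\subsection{Proof of Theorem \ref{th:track}}\label{ap:track}

Let $G=C_0+\nu/p$. For a fixed $\mathbf v=(v_1,\dots,v_N)\in\Omega^N$, define
\[
w_i(\mathbf v)=\sum_jB_{ij}\big(v_j-\alpha_k\hat g_{j,k}(v_j)\big),\quad
\bar g_k(\mathbf v)=\frac1N\sum_j\E\hat g_{j,k}(v_j),\quad
R_k(\mathbf v)=\frac1{N\alpha_k}\sum_i\E Q_\Omega(w_i(\mathbf v)).
\]
An argument $z\in\Omega$ stands for $(z,\dots,z)$. Since $\sum_jB_{ij}v_j\in\Omega$, we have
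\begin{equation}
\E\|Q_\Omega(w_i(\mathbf v))\|\le\alpha_kG,\qquad\|R_k(\mathbf v)\|\le G,\qquad\|\bar g_k(\mathbf v)\|\le G. \label{G}
\end{equation}
For the same reason, Lemma \ref{le:cons} applies with $\E\|\rho_{i,k}\|\le\alpha_kG$, so $\E D_k=O(\alpha_k)$. Write $\mathbf v_k=(v_{1,k},\dots,v_{N,k})$. Double stochasticity gives
\begin{equation}
\E[y_{k+1}|\F_k]=y_k-\alpha_k(\bar g_k+R_k)(\mathbf v_k),\qquad z_{k+1}=z_k-\alpha_k(\bar g_k+R_k)(z_k). \label{drift}
\end{equation}

Take $k$ so large that $\tau_k>C_0$, and let $\pi_k=\Pr(\|\xi\|>\tau_k-C_0)$. The map $g\mapsto g+\xi-\clip_{\tau_k}(g+\xi)$ is non-expansive. It vanishes on $\{\|g\|\le C_0\}$ unless $\|\xi\|>\tau_k-C_0$. Hence $z\mapsto\bar g_k(z)-\nabla f(z)$ is $L\pi_k$-Lipschitz on $\Omega$, and
\begin{equation}
\|\bar g_k(z)-\nabla f(z)\|\le\E(\|\xi\|+C_0-\tau_k)_+\le C\nu^\delta(\tau_k-C_0)^{1-\delta}. \label{bias}
\end{equation}

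\emph{Part (a).} We apply Lemma \ref{le:main} with $e_k=y_k-z_k$, $\tilde h_k=0$ and $h_k=(\bar g_k+R_k)(\mathbf v_k)-(\bar g_k+R_k)(z_k)$. Both $e_k$ and $h_k$ are bounded. The columns of $B$ sum to one, so $y_{k+1}$ is $(\alpha_k/N)$-Lipschitz in each $\xi_{j,k}$. Since $\|\bar g_k(\mathbf v_k)-\bar g_k(y_k)\|\le LD_k$, strong convexity gives
\[
\ip{\bar g_k(\mathbf v_k)-\bar g_k(z_k)}{e_k}\ge(\mu-L\pi_k)\|e_k\|^2-LD_k\operatorname{diam}\Omega.
\]
Next, evaluate $w=w_i(\mathbf v_k)$ and $w'=w_i(z_k)$ with the same noises. Then $\|w-w'-e_k\|\le D_k+2C_0\alpha_k$, whatever the size of the noises. The map $Q_\Omega$ is monotone, so
\[
\ip{Q_\Omega(w)-Q_\Omega(w')}{e_k}\ge-\|Q_\Omega(w)-Q_\Omega(w')\|\,(D_k+2C_0\alpha_k).
\]
Taking conditional expectations and using \eqref{G}, we get
\[
\ip{R_k(\mathbf v_k)-R_k(z_k)}{e_k}\ge-2G(D_k+2C_0\alpha_k).
\]
As $\pi_k\to0$, the hypotheses of Lemma \ref{le:main} hold with $\epsilon_k=M(D_k+\alpha_k)$. Part (a) follows because $\|x_{i,k}-z_k\|\le\|e_k\|+D_k$.

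\emph{Part (b).} Now let $e_k=z_k-\theta^*$ and $t=\|e_k\|$. Put $w=w_i(z_k)$ and $F=z_k-w=\alpha_k\sum_jB_{ij}\hat g_{j,k}(z_k)$. We have $\ip{Q_\Omega(w)}{\theta^*-\PO[w]}\le0$, $\|Q_\Omega(w)\|\le\|F\|$ and $\|\PO[w]-z_k\|\le\|F\|$. For $t>0$, it follows that
\[
-\ip{Q_\Omega(w)}{e_k}\le\min\{\|F\|^2,t\|F\|\}\le3t\big(V_t(F)-t\big),
\]
where the last step uses $V_t(F)-t\ge\|F\|^2/(2t+\|F\|)$. By Lemma \ref{le:mart},
\[
\E V_t(F)-t\le\frac{\alpha_k^2G^2}{2t}+C\nu^\delta\alpha_k^\delta\kappa_it^{1-\delta}.
\]
Let $s_k=\nu\mu^{-1/\delta}(\alpha_k/N_B)^p$, so that $\mu s_k^\delta=\nu^\delta\alpha_k^{\delta-1}\kappa$. Averaging over $i$ and using Young's inequality,
\[
-\ip{R_k(z_k)}{e_k}\le\tfrac32G^2\alpha_k+C\mu s_k^\delta t^{2-\delta}\le\tfrac32G^2\alpha_k+\tfrac\mu4t^2+C\mu s_k^2.
\]
This is trivially true for $t=0$ as well. The right side of \eqref{bias} is $o(\alpha_k^p)$, and $\ip{\nabla f(z_k)}{e_k}\ge\mu t^2$. Hence $\ip{\bar g_k(z_k)}{e_k}\ge\frac{3\mu}4t^2-o(s_k^2)$. By \eqref{G}, \eqref{drift} and $\alpha_k=o(s_k^2)$, for large $k$,
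\[
\|e_{k+1}\|^2\le(1-\mu\alpha_k)\|e_k\|^2+C\mu\alpha_ks_k^2.
\]
Lemma \ref{le:chung}, applied with $Cs_k^2$ in place of $s_k$, gives the bound on $z_k$. The bound on $x_{i,k}$ follows from part (a) and $N_B\le N$.

\subsection{Proof of Theorem \ref{th:bar}}\label{ap:bar}

\emph{Step 1: the limit problem.} Assumptions \ref{as:noise} and \ref{as:rv} imply that $\Lambda(\|\zeta\|>t)\le(\nu/t)^\delta$, and that $\int\varphi(b\zeta)\Lambda(d\zeta)=b^\delta\int\varphi\,d\Lambda$ for $b>0$. If $S$ is closed and convex and $u,u'\in S$, then $d_S(u-\zeta)$ and $d_S(u'-\zeta)$ are at most $\|\zeta\|$ and differ by at most $\|u-u'\|$. Hence
\begin{equation}
\tfrac12\big|d_S^2(u-\zeta)-d_S^2(u'-\zeta)\big|\le\min\{\|\zeta\|^2,\|u-u'\|\|\zeta\|\}. \label{dom}
\end{equation}
The computation in \eqref{weak} now shows that $\Phi$ is finite and that $|\Phi(u)-\Phi(u')|\le C\nu^\delta\|u-u'\|^{2-\delta}$ on $\T$. The integrand in \eqref{Phi} is convex in $u$. It is nonpositive because $\T+u\subset\T$. The scaling of $\Lambda$ gives $\Phi(su)=s^{2-\delta}\Phi(u)$.

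The function $q$ is an epi-limit of nonnegative convex functions vanishing at $0$. So it is nonnegative, convex and lower semicontinuous, with $q(0)=0$. From $q_r(su)=s^2q_{sr}(u)$ we get $q(su)=s^2q(u)$. By \eqref{step}, $H_\chi:=H-\chi I\succeq\frac\mu2I$. Therefore
\[
J_\kappa(u)=\tfrac12u^\top H_\chi u+q(u)+\kappa\Phi(u)
\]
has a unique minimizer $\bar u$ on $\T$, and $\bar u\in\K$. Since $J_\kappa(\kappa^{1/\delta}u)=\kappa^{2/\delta}J_1(u)$, we have $\bar u=\kappa^{1/\delta}u^*=N_B^{-p}u^*$.

\emph{Step 2: rescaling.} Let
\[
r_k=\alpha_k^p,\qquad\Omega_k=\frac{\Omega-\theta^*}{r_k},\qquad u_k=\frac{z_k-\theta^*}{r_k},\qquad\eta_{i,k}=\alpha_k^{1/\delta}\sum_jB_{ij}\hat g_{j,k}(z_k).
\]
By Theorem \ref{th:track}(b), the sequence $u_k\in\Omega_k$ is bounded. The sets $\Omega_k$ increase and their union is dense in $\T$, so $d_{\Omega_k}\to d_\T$ uniformly on compact sets. Moreover,
\begin{equation}
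\frac{R_k(z_k)}{r_k}=\frac1{N\alpha_k}\sum_i\E\,Q_{\Omega_k}(u_k-\eta_{i,k}). \label{Rs}
\end{equation}
Since $\|\eta_{i,k}\|\le\alpha_k^{1/\delta}(C_0+\max_j\|\xi_{j,k}\|)$,
\begin{equation}
\Pr(\|\eta_{i,k}\|>t)\le M\alpha_kt^{-\delta}\qquad\text{for all }t>0. \label{tail}
\end{equation}
We claim that, for every continuous $\varphi$ with compact support in $\R^n\setminus\{0\}$,
\begin{equation}
\alpha_k^{-1}\E\varphi(\eta_{i,k})\to\kappa_i\int\varphi\,d\Lambda. \label{vague}
\end{equation}
This is the usual single-jump argument. Let $\varphi$ vanish on the ball of radius $2\rho$, fix $0<\varepsilon<\rho$, and put $X_j=\alpha_k^{1/\delta}\xi_{j,k}$. Some gradient is clipped with probability at most $N\pi_k=o(\alpha_k)$. Two of the $\|X_j\|$ exceed $\varepsilon$ with probability $O(\alpha_k^2)$. Outside these events, compare $\varphi(\eta_{i,k})$ with $\sum_j\varphi(B_{ij}X_j)$ for large $k$. If all $\|X_j\|\le\rho$, both are zero. Otherwise they differ by at most the modulus of continuity of $\varphi$ at $\varepsilon+C_0\alpha_k^{1/\delta}$, and this case has probability at most $N(\nu/\rho)^\delta\alpha_k$. Also, $\alpha_k^{-1}\E\varphi(B_{ij}X_j)\to B_{ij}^\delta\int\varphi\,d\Lambda$. Letting $k\to\infty$ and then $\varepsilon\to0$ proves \eqref{vague}.

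\emph{Step 3: the projections act as the barrier.} We show that, for every bounded sequence $u_k'\in\Omega_k$,
\begin{equation}
\ip{R_k(z_k)/r_k}{u_k-u_k'}\ge\kappa\big(\Phi(u_k)-\Phi(u_k')\big)-o(1). \label{sub}
\end{equation}
Let $\psi_k(\zeta)=\frac12d_{\Omega_k}^2(u_k-\zeta)-\frac12d_{\Omega_k}^2(u_k'-\zeta)$. By \eqref{Rs} and the convexity of $\frac12d_{\Omega_k}^2$, the left side of \eqref{sub} is at least $\frac1{N\alpha_k}\sum_i\E\psi_k(\eta_{i,k})$. It suffices to consider subsequences along which $u_k\to u$ and $u_k'\to u'$. Then $\psi_k$ converges uniformly on compact sets to $\psi(\zeta)=\frac12d_\T^2(u-\zeta)-\frac12d_\T^2(u'-\zeta)$.

By \eqref{dom} and \eqref{tail}, the regions $\|\zeta\|\le\varepsilon$ and $\|\zeta\|\ge1/\varepsilon$ contribute at most $M(\varepsilon^{2-\delta}+\varepsilon^{\delta-1})$ to $\alpha_k^{-1}\E|\psi_k(\eta_{i,k})|$ and to $\int|\psi|\,d\Lambda$, with $M$ independent of $\varepsilon$. Multiply $\psi_k$ by a continuous cutoff with values in $[0,1]$ that equals one between these regions and has compact support in $\R^n\setminus\{0\}$. On that support, \eqref{tail} lets us replace $\psi_k$ by $\psi$ at a cost $o(1)$, and then \eqref{vague} applies. Letting $\varepsilon\to0$, we obtain
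\[
\alpha_k^{-1}\E\psi_k(\eta_{i,k})\to\kappa_i\int\psi\,d\Lambda=\kappa_i\big(\Phi(u)-\Phi(u')\big).
\]
Averaging over $i$ and using the continuity of $\Phi$ proves \eqref{sub}.

\emph{Step 4: a one-step inequality.} Let $h_k=(\bar g_k+R_k)(z_k)/r_k$. By \eqref{bias} and Assumption \ref{as:geo},
\[
h_k=\nabla f(\theta^*)/r_k+Hu_k+R_k(z_k)/r_k+o(1).
\]
Define $J^{k}(u)=\frac12u^\top H_\chi u+q_{r_k}(u)+\kappa\Phi(u)$ on $\Omega_k$. By \eqref{sub} and $H_\chi\succeq\frac\mu2I$,
\[
\ip{h_k-\chi u_k}{u_k-u_k'}\ge J^k(u_k)-J^k(u_k')+\tfrac\mu4\|u_k-u_k'\|^2-o(1).
\]
Since $u_k$ is bounded, epi-convergence gives $\liminf_kJ^k(u_k)\ge J_\kappa(\bar u)$. By \eqref{drift}, $u_{k+1}=(r_k/r_{k+1})(u_k-\alpha_kh_k)$. Here $r_k/r_{k+1}=1+\chi\alpha_k+o(\alpha_k)$, and $\alpha_k\|h_k\|\le2G\alpha_k^{1-p}=o(\alpha_k^{1/2})$. Thus $u_{k+1}=u_k-\alpha_k(h_k-\chi u_k)+o(\alpha_k)$, and
\begin{equation}
\|u_{k+1}-u_k'\|^2\le\Big(1-\frac{\mu\alpha_k}2\Big)\|u_k-u_k'\|^2+2\alpha_k\big(J^k(u_k')-J_\kappa(\bar u)+o(1)\big). \label{one}
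\end{equation}

\emph{Step 5: choice of $u_k'$.} By Assumption \ref{as:geo}, there are $\tilde u_k\to\bar u$ with $q_{r_k}(\tilde u_k)\to q(\bar u)<\infty$. In particular, $\tilde u_k\in\Omega_k$ for large $k$. Fix $\varepsilon>0$. Starting from a large $l_1$, let $l_{m+1}$ be the first index with $\sum_{k=l_m}^{l_{m+1}-1}\alpha_k\ge\varepsilon$. For $l_m\le k<l_{m+1}$, take $u_k'=\tilde u_{l_m}\in\Omega_{l_m}\subset\Omega_k$.

On this block, $q_{r_k}(u_k')=(r_{l_m}/r_k)\,q_{r_{l_m}}(\tilde u_{l_m})$, and $r_{l_m}/r_k\le e^{(\chi+1)\varepsilon}$ for large $m$. Hence
\[
\limsup_kJ^k(u_k')\le J_\kappa(\bar u)+\omega,\qquad\omega=\big(e^{(\chi+1)\varepsilon}-1\big)q(\bar u).
\]
Let $b_k=(\|u_k-\bar u\|^2-4\omega/\mu)_+$. Iterate \eqref{one} within a block, where $u_k'$ is constant, and then use $\tilde u_{l_m}\to\bar u$. As $m\to\infty$, this gives
\[
b_{l_{m+1}}\le e^{-\mu\varepsilon/2}b_{l_m}+o(1),\qquad\max_{l_m\le k\le l_{m+1}}b_k\le b_{l_m}+o(1).
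\]
Therefore $b_k\to0$. Since $\omega\to0$ as $\varepsilon\to0$, we conclude that $u_k\to\bar u$. Together with Theorem \ref{th:track}(a), this proves \eqref{main}.

\subsection{Proof of Proposition \ref{pr:sc}}\label{ap:sc}

If $\Phi=0$ on $\K$, then $J_1\ge0=J_1(0)$ there, so $u^*=0$. If $\Phi(u)<0$ for some $u\in\K$, then $J_1(su)=s^2(\frac12u^\top H_\chi u+q(u))+s^{2-\delta}\Phi(u)<0$ for small $s>0$. So $u^*\ne0$.

A point of a convex set lies outside its relative interior if and only if some linear function that is not constant on the set attains its maximum there \cite[Cor.~11.6.2]{rock}. The function $\ip{u}{\cdot}$ attains its maximum over the cone $\T^\circ$ at $-\nabla f(\theta^*)$ if and only if $u\in\K$. It is constant on $\T^\circ$ if and only if $u\in\T\cap(-\T)$. Thus strict complementarity is equivalent to $\K\subset-\T$.

If $u\in\T\cap(-\T)$, then $\T+u=\T$ and $\Phi(u)=0$. If $u\in\K$ and $-u\notin\T$, the integrand in \eqref{Phi} is continuous, nonpositive and equal to $-d_\T^2(-u)<0$ at $\zeta=u$. Hence $\Phi(u)<0$ when $\Lambda$ has full support.

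\subsection{Proof of Theorem \ref{th:low}}\label{ap:low}

Here $\theta^*=0$ and all states are nonnegative, so both errors in \eqref{low} equal $m_k=\E y_k$. We prove by induction that
\[
m_k\ge\ell_k:=c_\delta\kappa^{1/\delta}(k+1/\kappa)^{-p},
\]
which is \eqref{low}. The statement on convex combinations then follows because $\ell_k$ decreases. Note that $\ell_k\le c_\delta\kappa\le c_\delta$. In particular, $m_0=1\ge\ell_0$ if $c_\delta\le1$.

Assume that $m_k\ge\ell_k$, and write $\alpha=\alpha_k$, $\tau=\tau_k$ and $\ell=\ell_k$. We have $\xi\ge-(1-p)>-1$. For $v\in[0,1]$, the point $v-\alpha\clip_\tau(v+\xi)$ lies between $v$ and $(1-\alpha)v-\alpha\xi$, so it is at most $1$. Thus $x_{i,k+1}=(w_i)_+$, where $w_i$ is the argument of the projection in \eqref{alg}.

\emph{Case 1: $\tau<1-p$.} Let $S(t)=(p/t)^\delta$. For $0\le\sigma\le1-p$,
\[
\E\clip_\sigma(\xi)=\int_0^\sigma\big[S(1+t)+S(1-t)-1\big]dt.
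\]
The integrand is nondecreasing because $S$ is convex. So this function of $\sigma$ is convex. It is zero at $0$, and at $\sigma=1-p$ it equals $\E\min\{\xi,1-p\}<0$. Hence $\E\clip_\tau(\xi)\le-\gamma_0\tau$, where $\gamma_0>0$ depends only on $\delta$.

The density of $\xi$ is at most $\delta/p$. Therefore $v\mapsto\E\clip_\tau(v+\xi)$ is Lipschitz with constant $\lambda=\min\{1,2\tau\delta/p\}$. With $\gamma_1=\gamma_0p/(2\delta)$, we get $\E\clip_\tau(v+\xi)\le\lambda(v-\gamma_1)$ for $v\ge0$. Since $x_{i,k+1}\ge w_i$,
\[
m_{k+1}\ge(1-\alpha\lambda)m_k+\alpha\lambda\gamma_1\ge\ell\ge\ell_{k+1},
\]
provided that $c_\delta\le\gamma_1$.

\emph{Case 2: $\tau\ge1-p$.} Now $v+\xi\ge-\tau$, so $\clip_\tau(v+\xi)\le v+\xi$. Write $\phi_j=\xi_{j,k}+1$ and $s_i=(1-\alpha)\sum_jB_{ij}v_{j,k}+\alpha\ge\alpha$. Then $w_i\ge s_i-\sum_j\alpha B_{ij}\phi_j$. We use $(s-X)_+=s-X+(X-s)_+$ and the superadditivity of $X\mapsto(X-s)_+$ on $[0,\infty)$ to obtain
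\[
x_{i,k+1}\ge s_i-\sum_j\alpha B_{ij}\phi_j+\sum_j(\alpha B_{ij}\phi_j-s_i)_+.
\]
For $b\ge0$ and $s>bp$, $\E(b\phi-s)_+=\gamma b^\delta s^{1-\delta}$ with $\gamma=p^\delta/(\delta-1)$. Since $\kappa_i=\kappa$,
\[
\E[x_{i,k+1}|\F_k]\ge s_i-\alpha+\gamma\kappa\alpha^\delta s_i^{1-\delta}.
\]
The right side is convex in $s_i$. Jensen's inequality, over both $i$ and the past, gives
\[
m_{k+1}\ge\Psi(m_k),\qquad\Psi(m)=(1-\alpha)m+\gamma\kappa\alpha^\delta\big((1-\alpha)m+\alpha\big)^{1-\delta}.
\]
For $m\ge0$, $\Psi'(m)\ge(1-\alpha)(1-p^\delta\kappa)\ge0$. With $\gamma_2=2^{1-\delta}\gamma$, it follows that
\begin{equation}
m_{k+1}\ge\Psi(\ell)\ge\ell-\alpha\ell+\gamma_2\kappa\alpha^\delta\max\{\ell,\alpha\}^{1-\delta}. \label{Psi}
\end{equation}
Let $c_\delta\le\gamma_2$. If $\alpha\ge\ell$, the right side of \eqref{Psi} is $\ell+\alpha(\gamma_2\kappa-\ell)\ge\ell$. If $\alpha<\ell$ and $\gamma_2\kappa\alpha^{\delta-1}\ge\ell^\delta$, it is again at least $\ell$. In the remaining case, put $K=k+1/\kappa\ge1$. Then
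\[
\alpha<\Big(\frac{\ell^\delta}{\gamma_2\kappa}\Big)^{1/(\delta-1)}=\frac{(c_\delta^\delta/\gamma_2)^{1/(\delta-1)}}{K}\le\frac p{K+1},
\]
provided that $c_\delta^\delta\le\gamma_2(p/2)^{\delta-1}$. By \eqref{Psi} and Bernoulli's inequality,
\[
m_{k+1}\ge\Big(1-\frac p{K+1}\Big)\ell\ge\Big(\frac K{K+1}\Big)^p\ell=\ell_{k+1}.
\]
All the conditions imposed on $c_\delta$ involve only $\delta$, so the induction is complete.

\subsection{Proof of Theorem \ref{th:fix}}\label{ap:fix}

Since $Q_\Omega(v)=v-\PO[v]$ and $\Omega$ is bounded, \eqref{fix} gives
\[
\max_i\E\|x_{i,k+1}\|\le|1-\mu\alpha_k|\max_i\E\|x_{i,k}\|+M\alpha_k.
\]
Hence $\sup_{i,k}\E\|x_{i,k}\|<\infty$. Then $\E\|x_{i,k+1}-v_{i,k}\|=O(\alpha_k)$, and Lemma \ref{le:cons} gives $\E D_k=O(\alpha_k)$.

We apply Lemma \ref{le:main} with $e_k=y_k-\theta^*$, $\hat y_k=\PO[y_k]$ and
\[
h_k=\nabla f(\hat y_k)+\mu Q_\Omega(y_k)+\frac{C_0}N\sum_in(v_{i,k}).
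\]
The noises enter $y_{k+1}$ linearly with weights $\alpha_k/N$. We have $\|h_k\|\le2C_0+\mu\|e_k\|$, and the rest of the drift satisfies $\|\tilde h_k\|\le(L+\mu)D_k$. The projection inequality gives $\ip{n(v)}{v-\theta^*}\ge d_\Omega(v)$ for all $v$. Together with strong convexity, this yields
\begin{align*}
\ip{n(v_{i,k})}{e_k}&\ge d_\Omega(y_k)-2D_k,\qquad\ip{Q_\Omega(y_k)}{e_k}\ge d_\Omega^2(y_k),\\
\ip{\nabla f(\hat y_k)}{e_k}&\ge\mu\|\hat y_k-\theta^*\|^2-C_0d_\Omega(y_k).
\end{align*}
Therefore
\[
\ip{h_k}{e_k}\ge\mu\big(\|\hat y_k-\theta^*\|^2+d_\Omega^2(y_k)\big)-2C_0D_k\ge\tfrac\mu2\|e_k\|^2-2C_0D_k.
\]
So Lemma \ref{le:main} applies with $\epsilon_k=MD_k$. The theorem follows from $\|\theta_{i,k}-\theta^*\|\le\|e_k\|+D_k$.

\end{document}
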